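\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{An elementary proof of the limit theorems for the LRU\\ eviction time under Shot Noise requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Least Recently Used (LRU) cache which stores contents of equal size, requested according to the Shot Noise Model. Leonardi and Torrisi proved a law of large numbers, a large deviation principle and a central limit theorem for its eviction time, as the capacity $C$ tends to infinity. We give a short proof of the three results, under their assumptions, which invokes no limit theorem for sums of random variables and no large deviation theory. On a suitable logarithmic scale, the density of the eviction time is proportional to the $C$th power of one fixed function, and two elementary estimates of this power suffice. We also check that the assumptions hold whenever the mean number of distinct contents requested in a unit time interval is positive and finite.
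\end{abstract}

\section{Introduction}

Caches keep copies of popular contents near the users of a network, and many of them are managed by the Least Recently Used (LRU) rule. An exact analysis of this rule is difficult, because the time that a content survives in the cache depends on the requests for all the other contents. Che's approximation \cite{che}, which is close to an earlier one of Fagin \cite{fagin}, replaces this random eviction time by a constant. For a fixed catalogue with independent requests, its accuracy was explained by Fricker, Robert and Roberts \cite{FRR}.

The Shot Noise Model (SNM) \cite{OKSC,traverso} describes a catalogue in which contents keep appearing and then lose their popularity. For this model, Leonardi and Torrisi \cite{LT} justified Che's approximation by a law of large numbers, a large deviation principle and a central limit theorem for the eviction time $T_C$ of a cache of large capacity $C$. They first prove limit theorems for the number $X(t)$ of distinct contents requested in $[0,t]$, and then invert them. This takes the G\"artner--Ellis theorem \cite{DZ}, a theorem of Duffield and Whitt on inverse processes \cite{DW}, and a Stein--Malliavin bound \cite{PSTU}.

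The simplest route that we know in the literature goes through the work of Olmos, Kauffmann, Simonian and Carlinet \cite[Proposition 1]{OKSC} and of Olmos, Graham and Simonian \cite[Proposition 2 and equation (9)]{OGS}. The process $X$ has independent increments, so a deterministic time change turns $T_C$ into the $C$th point of a unit Poisson process. This point is a sum of $C$ independent exponential variables and has a Gamma law. The strong law of large numbers applies to it, as noted in \cite{OGS}, and the other two results can be deduced from Cram\'er's theorem and the classical central limit theorem. This route is brief to describe, but it leaves the work to the structure theory of Poisson processes and to three separate limit theorems.

In this paper we dispense with all of these. We use the law of $X(t)$ at one time only. A single differentiation shows that, on a logarithmic scale, the eviction time has density proportional to $w^C$, where
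\[
w(u):=\exp(1+u-\e^u),\qquad u\in\R.
\]
The large deviation principle is then the convergence of $L^C$ norms to the $L^\infty$ norm, and the law of large numbers follows from it by the root test. The central limit theorem is the dominated convergence of $w(y/\sqrt C)^C$ to $\e^{-y^2/2}$. Both convergences are proved below in a few lines. The normalizing constant is never estimated separately, so Stirling's formula is not needed either.

Propositions \ref{p:lln}, \ref{p:ldp} and \ref{p:clt} contain the three theorems of \cite{LT}, under the regularity conditions on $t\mapsto\EE[X(t)]$ assumed there. In Subsection \ref{s:ext}, on which their proofs do not depend, we show that all these conditions follow from $0<\EE[X(1)]<\infty$. We do not revisit the parts of \cite{LT} on hit probabilities, variable content sizes and networks of caches.

Our contribution is the simplification; the ingredients have earlier sources. The density above is the Gamma law of \cite{OGS} in another variable, and Laplace's method, together with Stirling's formula, is suggested in \cite[Remark 9]{OGS} as a way to expand the mean number of misses. Our two estimates are classical forms of that method. See \cite{tsirelson} for large deviations treated through $L^p$ norms, and \cite{DF,lou} for dominated convergence in the Gamma integral. The computation of the law of $X(t)$ and the use of the Borel--Cantelli lemma follow \cite{LT}.

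\section{System description}

The cache has room for $C$ contents, where $C$ is a positive integer. It can be viewed as a list, ordered by the time of the latest request. Each request puts the requested content at the head of the list. If the list then has $C+1$ entries, the last one is discarded. Consequently, a content which is requested at time $0$, and not afterwards, leaves the cache at the moment when $C$ distinct other contents have been requested. This moment is the eviction time.

\section{Shot Noise Model and analysis of the eviction time}

Contents are released at the points $\{\xi_m\}_{m\ge1}$ of a Poisson process on $\R$ of rate $\lambda>0$. They carry independent and identically distributed marks $\{Z_m\}_{m\ge1}$, which take values in a measurable space $E$ and are independent of the release times. Let $h:\R\times E\to[0,\infty)$ be measurable, with $h(t,z)=0$ for $t<0$. Given all release times and marks, the requests for the various contents form independent Poisson processes $N^{(m)}$ with intensities $h(\cdot-\xi_m,Z_m)$. As usual, point processes are locally finite, that is, $h(\cdot,Z_1)$ is almost surely locally integrable.

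\subsection{Definition of the cache eviction time}

Tag a content, released at a given negative time and requested at time $0$. Conditioning a Poisson process on a point at a given location does not change the law of its other points (the Slivnyak--Mecke theorem \cite[Proposition 13.1.VII]{DVJ}). The untagged contents therefore follow the model just described, and we let $m$ range over them. Set
\[
X(t):=\sum_{m\ge1}\ind\{N^{(m)}([0,t])\ge1\},\qquad T_C:=\inf\{t>0:\ X(t)=C\}.
\]
A content released at time $t-u$ is requested in $[0,t]$ with probability
\[
q_t(u):=\EE\Big[1-\e^{-\int_{u-t}^u h(s,Z_1)\dd s}\Big],
\]
which vanishes for $u\le0$. Define $g(t):=\int_0^\infty q_t(u)\dd u$ for $t>0$. Each of the limit theorems of \cite{LT} assumes that
\begin{equation}\label{G}
\text{$g$ is a strictly increasing bijection of $(0,\infty)$ onto itself.}
\end{equation}
Che's approximation of $T_C$ is then $t_C:=g^{-1}(C/\lambda)$, which tends to infinity with $C$.

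\subsection{The distribution of $T_C$}

We compare the eviction time with its approximation by means of
\[
U_C:=\log\frac{g(T_C)}{g(t_C)}=\log\frac{\lambda g(T_C)}{C}.
\]

\begin{Proposition}\label{p:law}
Assume \eqref{G}. Then $0<T_C<\infty$ almost surely and, for every Borel set $A\subset\R$,
\begin{equation}\label{law}
\PP(U_C\in A)=\frac{\int_A w(u)^C\dd u}{\int_\R w(u)^C\dd u}.
\end{equation}
\end{Proposition}

Observe that $w$ is positive, continuous and integrable. It increases strictly on $(-\infty,0]$ up to $w(0)=1$, and it decreases strictly on $[0,\infty)$.

\begin{proof}[Proof of Proposition \ref{p:law}]
The releases in $[t-n,t]$ are a Poisson number, with mean $\lambda n$, of independent uniform points. Each of them contributes to $X(t)$, independently of the others, with probability $n^{-1}\int_0^nq_t(u)\dd u$. Their total contribution is thus Poisson with mean $\lambda\int_0^nq_t(u)\dd u$. Letting $n\to\infty$, we see that $X(t)$ is Poisson with mean $\lambda g(t)<\infty$.

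Given the release times and marks, the first request times in $[0,\infty)$ of the various contents are independent and have no finite atoms. Almost surely, the finite ones are therefore positive and distinct. Hence $T_C$ is the $C$th smallest of them, $T_C>0$, and $T_C>t$ if and only if $X(t)<C$. Taking $\mu:=C\e^u$ and $t:=g^{-1}(\mu/\lambda)$, we get
\[
\PP(T_C>t)=\e^{-\mu}\sum_{k=0}^{C-1}\frac{\mu^k}{k!}.
\]
This tends to $0$ as $u\to\infty$, so $T_C$ is almost surely finite and the left-hand side equals $\PP(U_C>u)$. Differentiate in $u$. The sum telescopes and $\mathrm{d}\mu/\mathrm{d}u=\mu$, so $U_C$ has density
\[
\frac{\mu^C\e^{-\mu}}{(C-1)!}=\frac{C^C\e^{-C}}{(C-1)!}\,w(u)^C.
\]
Since a density integrates to one, \eqref{law} follows.
\end{proof}

\subsection{Asymptotic behavior of $T_C$}

In this subsection the model enters only through \eqref{law}. Unless otherwise indicated, limits are taken as $C\to\infty$.

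\subsubsection{Law of large numbers and large deviations}

The next two statements contain Propositions 3.2 and 3.3 and Lemma 3.5 of \cite{LT}.\footnote{Results of \cite{LT,OGS,OKSC} are numbered as in the arXiv versions.}

\begin{Proposition}\label{p:lln}
Assume \eqref{G} and that, for all positive sequences $a_n,b_n\to\infty$,
\begin{equation}\label{ratio}
g(a_n)/g(b_n)\to1\quad\text{implies}\quad a_n/b_n\to1.
\end{equation}
Then $T_C/t_C\to1$ almost surely.
\end{Proposition}

\begin{Proposition}\label{p:ldp}
Assume \eqref{G}. Let $I(x):=\lambda x-1-\log(\lambda x)$ for $x>0$, and $I(0):=\infty$. For every Borel set $B\subset[0,\infty)$,
\begin{equation}\label{ldp}
\lim_{C\to\infty}\frac1C\log\PP\big(g(T_C)/C\in B\big)=-\essinf_{B}I,
\end{equation}
and this limit lies between $-\inf_{B^\circ}I$ and $-\inf_{\overline B}I$. Thus $\{g(T_C)/C\}_{C\ge1}$ satisfies the large deviation principle on $[0,\infty)$ with speed $C$ and rate function $I$. In particular,
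\begin{align}
\frac1C\log\PP\big(T_C>g^{-1}(Cx)\big)&\to-I(x),\qquad x>1/\lambda,\label{right}\\
\frac1C\log\PP\big(T_C\le g^{-1}(Cx)\big)&\to-I(x),\qquad 0<x<1/\lambda.\label{left}
\end{align}
\end{Proposition}

Here $B^\circ$ and $\overline B$ are the interior and the closure of $B$. Essential bounds refer to Lebesgue measure, written $|\cdot|$. Over a null set, $\essinf I:=\infty$ and $\esssup w:=0$. Both propositions come from the following lemma.

\begin{Lemma}\label{l:root}
Assume \eqref{G}. For every Borel set $A\subset\R$, we have $\PP(U_C\in A)^{1/C}\to\esssup_Aw$.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{p:lln}]
For $\varepsilon>0$, the lemma gives
\[
\PP(|U_C|>\varepsilon)^{1/C}\to\max\{w(-\varepsilon),w(\varepsilon)\}<1.
\]
By the root test and the Borel--Cantelli lemma, $U_C\to0$ almost surely. This means that $g(T_C)/g(t_C)\to1$. In particular $T_C\to\infty$, and \eqref{ratio} applies.
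\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ldp}]
The map $x\mapsto\log(\lambda x)$ and its inverse preserve null sets, and $w(\log(\lambda x))=\e^{-I(x)}$. So \eqref{ldp} is the lemma for $A=\{u:\e^u/\lambda\in B\}$. Since $I:[0,\infty)\to[0,\infty]$ is continuous, $\inf_{\overline B}I\le\essinf_BI\le\inf_{B^\circ}I$. For \eqref{right} and \eqref{left}, take $B=(x,\infty)$ and $B=(0,x]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:root}]
The case $|A|=0$ is clear from \eqref{law}. Otherwise $M:=\esssup_Aw$ is positive and, for $0<a<M$,
\[
0<a^C\,\big|A\cap\{w>a\}\big|\le\int_Aw^C\le M^{C-1}\int_\R w.
\]
Taking $C$th roots, and letting $C\to\infty$ and then $a\uparrow M$, we get $(\int_Aw^C)^{1/C}\to M$. For $A=\R$ this limit is $1$. Now use \eqref{law}.
\end{proof}

\subsubsection{Normal approximation}

Let $\Phi$ be the standard normal distribution function. The next statement is Proposition 3.7 of \cite{LT}, without the requirement made there that $f$ have a limit at infinity.

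\begin{Proposition}\label{p:clt}
Assume \eqref{G}. Let $f$ be a positive function such that, for every $x\in\R$, the following quotient is defined for large $y$ and
\begin{equation}\label{scale}
\lim_{y\to\infty}\frac{g(y+xf(y))-g(y)}{\sqrt{g(y+xf(y))}}=\frac{x}{\sqrt\lambda}.
\end{equation}
Then $(T_C-t_C)/f(t_C)$ converges in law to a standard normal variable.
\end{Proposition}

We deduce it from the corresponding property of $U_C$.

\begin{Lemma}\label{l:gauss}
Assume \eqref{G}. If $x_C\to x\in\R$, then $\PP(\sqrt C\,U_C\le x_C)\to\Phi(x)$.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{p:clt}]
Fix $x$ and, for large $C$, define $u_C$ by $\lambda g(t_C+xf(t_C))=C\e^{u_C}$. Along $y=t_C$, condition \eqref{scale} reads $2\sqrt C\sinh(u_C/2)\to x$. Hence $u_C\to0$ and $\sqrt C\,u_C\to x$. By the lemma,
\[
\PP\big(T_C\le t_C+xf(t_C)\big)=\PP(U_C\le u_C)\to\Phi(x).\qedhere
\]
\end{proof}

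\begin{proof}[Proof of Lemma \ref{l:gauss}]
Taylor's formula $\e^u-1-u=u^2\int_0^1(1-s)\e^{su}\dd s$ gives
\[
w(y/\sqrt C)^C=\exp\Big(-y^2\int_0^1(1-s)\,\e^{sy/\sqrt C}\dd s\Big),\qquad y\in\R.
\]
The right-hand side tends to $\e^{-y^2/2}$. Since $y/\sqrt C\ge-|y|$, it is at most $w(-|y|)\le\e^{1-|y|}$. By \eqref{law} and dominated convergence,
\[
\PP(\sqrt C\,U_C\le x_C)=\frac{\int_{-\infty}^{x_C}w(y/\sqrt C)^C\dd y}{\int_\R w(y/\sqrt C)^C\dd y}\longrightarrow\frac{\int_{-\infty}^{x}\e^{-y^2/2}\dd y}{\int_\R\e^{-y^2/2}\dd y}=\Phi(x).\qedhere
\]
\end{proof}

This completes the proof of the three limit theorems.

\subsection{Extension to all models with $0<g(1)<\infty$}\label{s:ext}

In \cite{LT}, conditions \eqref{G}, \eqref{ratio} and \eqref{scale} are verified for particular choices of $h$. Clearly \eqref{G} forces $0<g(1)<\infty$. This necessary condition is in fact sufficient for all three. Let
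\[
p:=\EE\Big[1-\e^{-\int_0^\infty h(s,Z_1)\dd s}\Big]
\]
be the probability that a content is ever requested.

\begin{Proposition}\label{p:g}
If $0<g(1)<\infty$, then $p>0$ and $g(t)/t\to p$ as $t\to\infty$. Moreover, \eqref{G} and \eqref{ratio} hold, and \eqref{scale} holds with $f(y)=\sqrt{y/(\lambda p)}$.
\end{Proposition}

\begin{Corollary}\label{c:all}
If $0<g(1)<\infty$, then $T_C/t_C\to1$ almost surely, $\sqrt C\,(T_C/t_C-1)$ converges in law to a standard normal variable and, for every $\delta\in(0,1)$,
\begin{align*}
\frac1C\log\PP\big(T_C>(1+\delta)t_C\big)&\to\log(1+\delta)-\delta,\\
\frac1C\log\PP\big(T_C\le(1-\delta)t_C\big)&\to\log(1-\delta)+\delta.
\end{align*}
Equivalently, these two probabilities equal $\exp(-C(I(x_C^\pm)+o(1)))$, where $x_C^\pm:=g((1\pm\delta)t_C)/C$.
\end{Corollary}

\begin{Remark}
The last assertion is Corollary 3.4 of \cite{LT}. The fact that the slope of $g$ decreases to $p$ is contained in \cite[Theorem 3 and Proposition 5]{OGS}. We derive what we need from a formula for $g$ in terms of the gaps between requests, an idea that goes back to the working-set analysis of Denning and Schwartz \cite{DS}.
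\end{Remark}

\begin{Example}
Let $h(t,z)=zh_0(t)$, where $h_0$ is a probability density on $[0,\infty)$, and let $Z_1$ be positive with finite mean. The inequality $1-\e^{-x}\le x$ gives $0<g(1)\le\EE[Z_1]$, so Corollary \ref{c:all} applies. The condition $\int_0^\infty th_0(t)\dd t<\infty$, imposed for the normal approximation in \cite[Example 2]{LT}, can therefore be dropped.
\end{Example}

\begin{proof}[Proof of Proposition \ref{p:g}]
Let $R_1<R_2<\cdots$ be the request times of a content released at time $0$, let $K$ be their number, and put $D_n:=R_{n+1}-R_n$ for $1\le n<K$. Since $q_t(u)$ is the probability that $u\in\bigcup_n[R_n,R_n+t]$, Fubini's theorem shows that $g(t)$ is the mean length of this union. If $K=\infty$, then $R_n\to\infty$ and the length is infinite. So $g(1)<\infty$ implies $K<\infty$ almost surely, and
\[
g(t)=pt+\EE\sum_{1\le n<K}\min\{t,D_n\}.
\]
Here $p=\PP(K\ge1)$ is positive because $g(1)>0$. As $\min\{t,D_n\}\le\max\{t,1\}\min\{1,D_n\}$, the function $g$ is finite and, by dominated convergence, continuous with $g(0+)=0$. It increases strictly to infinity, which proves \eqref{G}.

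For $1\le s<t$, the same formula gives
\begin{equation}\label{slope}
p\le\frac{g(t)-g(s)}{t-s}\le p+\EE\sum_{1\le n<K}\ind\{D_n>s\}.
\end{equation}
The last expectation tends to $0$ as $s\to\infty$, by dominated convergence, because $\ind\{D_n>s\}\le\min\{1,D_n\}$. Letting $t\to\infty$ and then $s\to\infty$, we obtain $g(t)/t\to p$, and \eqref{ratio} follows. Finally, fix $x$ and let $y\to\infty$, so that $y+xf(y)\sim y$. By \eqref{slope}, the numerator in \eqref{scale} is $(p+o(1))\,xf(y)$. The denominator is asymptotic to $\sqrt{py}=\sqrt\lambda\,pf(y)$. This proves \eqref{scale}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:all}]
By Proposition \ref{p:g} we have $t_C\sim C/(\lambda p)$, so $f(t_C)\sim t_C/\sqrt C$. The first two claims thus follow from Propositions \ref{p:lln} and \ref{p:clt}. The two events in the remaining claims are $\{T_C>g^{-1}(Cx_C^+)\}$ and $\{T_C\le g^{-1}(Cx_C^-)\}$, and $x_C^\pm\to(1\pm\delta)/\lambda$. For large $C$, enclose $x_C^\pm$ between two constants arbitrarily close to its limit, apply \eqref{right} or \eqref{left} to these constants, and use the continuity of $I$.
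\end{proof}

\end{document}
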